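# CONVERGENCE OF THE PRIMAL-DUAL SEQUENCE IN THE PROXIMAL POINT NONLINEAR RESCALING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Griva and Polyak for the proximal point nonlinear rescaling (PPNR) method asserts that all limit points are optimal. We show that it fails in its stated generality: for one admissible transformation the method cycles on a linear program in one variable.

For smooth solvable convex programs with a Slater point, and with summable errors, we prove that the entire primal-dual sequence converges to a solution in two situations. In the first, the derivative of the transformation grows at least linearly for negative arguments, and the scaling parameters are arbitrary above a threshold that depends on the data, the starting point and the errors. In the second, this derivative is convex, the solution set is bounded, and the parameters are bounded away from zero and have square-summable relative changes. Both cover the exponential, logarithmic and hyperbolic transformations.

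Under a local error bound and a relative stopping rule, the rate is q-linear for large parameters and q-superlinear when they tend to infinity. In the second situation it is r-linear for all bounded parameters. Linear independence, strict complementarity and uniqueness of the solution are not required.

*Mathematics Subject Classification.* 90C25; 90C30.

*Key words and phrases.* Nonlinear rescaling, proximal method of multipliers, dynamic scaling, error bound.

## 1. Introduction

In this paper we give conditions under which the PPNR method converges in both the primal and the dual variables. The method was proposed by Griva and Polyak [8]. It combines the primal proximal term of Rockafellar [15] with a nonquadratic transformation $\psi$ of the constraints. The $i$-th constraint is scaled by $k_s/y_i^s$, where $y_i^s$ is its current multiplier. This scaling goes back to Tseng and Bertsekas [17] (see also [3, 13]).

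Theorem 4.10 of [8] states that every limit point is optimal if the solution set is bounded, the Slater condition holds and $\{k_s\}$ is nondecreasing and bounded. Theorem 5.3 of [8] states a q-linear rate for large $k_0$ under linear independence, strict complementarity and second-order sufficiency. Both proofs use the monotonicity of a rescaled operator that need not be monotone, and the first statement is false for some transformations (Proposition 3.1). For solvable problems with a Slater point, summable errors and the class $\Psi$ of Section 3, we prove the following.

- If all $k_s$ exceed a threshold depending on the data, the starting point and the errors, the whole sequence converges (Theorem 4.4). The solution set may be unbounded, and $\{k_s\}$ need be neither monotone nor bounded.
- If $\psi'$ is convex and the solution set is bounded, no threshold is needed. It suffices that $\inf k_s>0$ and $\sum(k_{s+1}/k_s-1)^2<\infty$ (Theorem 4.10). This covers the three transformations named in [8], all parameter sequences allowed there, and polynomial growth.
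- With a relative stopping rule, a local error bound replaces the three regularity conditions in the rate theorem. Under the assumptions of Theorem 4.10, an r-linear rate holds for all bounded $\{k_s\}$, large or not (Theorem 5.2).

To our knowledge, the closest results on convergence of the whole sequence with this scaling are those of Auslender, Teboulle and Ben-Tiba [1, 2] and of Silva and Eckstein [16]. They add a sufficiently heavy quadratic term to the dual kernel, which yields a Fejér inequality. The kernels of the exponential, logarithmic and hyperbolic transformations contain no such term. Bregman proximal multiplier methods [5] have a Fejér inequality as well, but their exponential version uses a common scaling parameter. For Bregman methods, Laude [11] recently proved convergence and rates when a solution lies in the interior of the kernel's domain, and ergodic and dual subsequential results without that assumption. Rates under error bounds are well known for the quadratic methods [6, 12].

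Our analysis has three main ingredients. The first reduces convergence to square summability of the distances from the multipliers to the dual optimal set. The second is a merit function that almost decreases when $\psi'$ is convex. It extends the monotonicity of the residual in the classical proximal method [4]. The third is a boundedness argument that averages Moreau envelopes over several scales.

Sections 2 and 3 contain the assumptions, the method and the cycling example. Convergence is proved in Section 4 and the rates in Section 5. Section 6 lists the questions that remain open.

## 2. The problem and basic assumptions

Consider the problem
$$(\mathcal P)\qquad f^*=\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\},$$
where $f$ and $-c_1,\dots,-c_m$ are convex and twice continuously differentiable on $\mathbb R^n$. Two assumptions hold throughout.

**A.** The solution set $X^*$ is not empty.

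**B.** There is $\hat x$ with $c_i(\hat x)>0$ for all $i$.

Let $L(x,y)=f(x)-\langle y,c(x)\rangle$ and $Z=\mathbb R^n\times\mathbb R^m_+$. Norms are Euclidean. The dual optimal set $Y^*$ is nonempty and compact. For every $x^*\in X^*$,
$$Y^*=\{y\ge0:\ \nabla_xL(x^*,y)=0,\ \langle y,c(x^*)\rangle=0\},\tag{1}$$
$$L(x^*,y)\le f^*\le L(x,y^*)\qquad\text{for all }(x,y)\in Z,\ y^*\in Y^*.\tag{2}$$
The mapping $(x,y)\mapsto(\nabla_xL(x,y),c(x))$ is monotone on $Z$. The set $Z^*=X^*\times Y^*$ is the zero set of the residual
$$\nu(x,y)=\|\nabla_xL(x,y)\|+\|\min\{y,c(x)\}\|,$$
where the minimum is taken componentwise.

We also use Hoffman's bound [10]: the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the violation of the system at that point.

## 3. The PPNR method

Let $\Psi$ be the class of functions $\psi:(t_0,\infty)\to\mathbb R$, $-\infty\le t_0<0$, with a locally Lipschitz second derivative and the following properties.

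$1^0$ $\psi(0)=0$, and $\psi(t)\to-\infty$ as $t\downarrow t_0$.

$2^0$ $\psi'>0$, $\psi'(0)=1$, and $t\psi'(t)\le a$ for all $t>0$ and some $a>0$.

$3^0$ $\psi''<0$.

$4^0$ $\psi'(t)\ge1-\mu t$ for all $t\in(t_0,0]$ and some $\mu>0$.

Compared with [8], we drop the lower bound on $-\psi''$ for $t\ge1$. We add the Lipschitz condition, the limit in $1^0$ and property $4^0$. The last one holds if $-\psi''$ is bounded away from zero for $t\le0$, which is used tacitly in the proof of [8, Lemma 4.9].

Let $\Psi_c$ be the set of $\psi\in\Psi$ with convex $\psi'$. It contains
$$\psi_1(t)=1-e^{-t},\qquad\psi_2(t)=\ln(1+t),\qquad\psi_3(t)=t/(1+t).$$

Put $\mathcal L(x,y,\boldsymbol k)=f(x)-\sum_iy_ik_i^{-1}\psi(k_ic_i(x))$. Choose $x^0\in\mathbb R^n$, $y^0\in\mathbb R^m_{++}$, parameters $k_s>0$, and tolerances $\varepsilon_s\ge0$ with $\bar\varepsilon=\sum\varepsilon_s<\infty$. The modified PPNR method of [8] generates $z^s=(x^s,y^s)$ by
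$$\boldsymbol k^s=(k_i^s=k_s/y_i^s,\ i=1,\dots,m),\tag{3}$$
$$x^{s+1}:\ \big\|\nabla_x\mathcal L(x^{s+1},y^s,\boldsymbol k^s)+k_s^{-1}(x^{s+1}-x^s)\big\|\le\varepsilon_s/k_s,\tag{4}$$
$$y_i^{s+1}=y_i^s\psi'(k_i^sc_i(x^{s+1})),\quad i=1,\dots,m.\tag{5}$$
By $1^0$, the function $\mathcal L(\cdot,y^s,\boldsymbol k^s)+\|\cdot-x^s\|^2/(2k_s)$ is closed. It is strongly convex, and its domain is open and contains $\hat x$. Its unique minimizer satisfies (4), so the method is well defined.

Write $g^s=\nabla_xL(z^s)$, $c^s=c(x^s)$ and $\Delta z^s=(\Delta x^s,\Delta y^s)=z^{s+1}-z^s$. Then (3)–(5) read
$$\Delta x^s=-k_sg^{s+1}+\xi^s,\quad\|\xi^s\|\le\varepsilon_s,\qquad y_i^{s+1}=y_i^s\psi'(t_i^{s+1}),\quad t_i^{s+1}=k_sc_i^{s+1}/y_i^s.\tag{6}$$

**Proposition 3.1.** *There are $\psi\in\Psi$, which also has properties $1^0$–$4^0$ of [8], and $\beta>0$ such that the following holds for every $k>0$. On the problem $\min\{\beta x/k\mid x/k\ge0\}$, the method with $k_s\equiv k$ and $\varepsilon_s\equiv0$ has a periodic orbit that contains no solution.*

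*Proof.* The only primal-dual solution is $(0,\beta)$, and (6) becomes
$$x^j=x^{j-1}+y^j-\beta,\qquad u^j=\psi'(t^j),\quad\text{where } u^j=y^j/y^{j-1},\ \ t^j=x^j/y^{j-1}.$$
Put $y^j=1/(19-j)!$ for $0\le j\le18$ and $y^{19}=1/4$, and continue with period 20. Let $\beta$ be the mean of these twenty numbers, so $0.09<\beta<0.1$. With $x^0=\beta/2$, the first equation defines a sequence of period 20, and
$$x^1=y^1-\tfrac\beta2<-\tfrac\beta4,\qquad x^{18}=\tfrac{5\beta}2-y^0-\tfrac14<0,\qquad x^{19}=\tfrac{3\beta}2-y^0>0.$$
The increments $x^j-x^{j-1}$ increase for $1\le j\le18$, so $x^j<0$ for these $j$. For the same $j$ we have $u^j=20-j$. Hence
$$u^1>\dots>u^{18}>1>u^{19}>u^{20}>0.$$

We claim that $t^1<\dots<t^{18}<0<t^{19}<t^{20}$. First, $t^{19}=x^{19}<2\beta=t^{20}$. For $1\le j\le17$ we need $|x^{j+1}|<u^j|x^j|$. This is clear if $y^{j+1}\ge\beta$. Otherwise $j\le14$ and $|x^j|\ge|x^1|>\beta/4$, so $|x^{j+1}|<|x^j|+\beta<5|x^j|<u^j|x^j|$.

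Consequently there is a positive $C^\infty$ function on $\mathbb R$ with negative derivative whose graph contains $(0,1)$ and all $(t^j,u^j)$. We choose it affine near $-\infty$ and proportional to $e^{-t}$ near $+\infty$. Its primitive vanishing at $0$ is the required $\psi$. □

**Remark 1.** The example satisfies the hypotheses of [8, Theorem 4.10]. The error is in [8, Lemma 4.2]. For $k=1$ the rescaled operator is $T_R(x,y)=(\beta-y,Rx)$, and $\langle T_R(z)-T_R(z'),z-z'\rangle=(R-1)(x-x')(y-y')$. Thus $T_R$ is monotone only for $R=1$. We use no result of [8] below.

## 4. Convergence of the modified PPNR method

From now on $\psi\in\Psi$ and $\underline k=\inf k_s>0$. We may assume that $\psi''(0)=-1$. Indeed, if $\lambda=-\psi''(0)$, the method is unchanged when $\psi(t),k_s,x,\varepsilon_s$ are replaced by $\lambda\psi(t/\lambda),\lambda k_s,\sqrt\lambda x,\sqrt\lambda\varepsilon_s$.

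The letters $C$ and $\gamma$ denote positive constants that do not depend on $s$ and may change from line to line. In (7)–(16) they depend only on $\psi$ and the problem.

Properties $2^0$–$4^0$ give
$$|\min\{t,1\}|\le C|1-\psi'(t)|\quad(t>t_0),\qquad 1-\psi'(t)\le Ct\quad(t\ge0).\tag{7}$$
Define the truncated constraint values and the truncated residual by
$$v_i^{s+1}=\min\{c_i^{s+1},\,y_i^s/k_s\},\qquad r^{s+1}=(g^{s+1},v^{s+1}).$$
Since $k_sv_i^{s+1}=y_i^s\min\{t_i^{s+1},1\}$, we have
$$k_s|v_i^{s+1}|\le C|\Delta y_i^s|,\qquad v_i^{s+1}\Delta y_i^s\le0,\qquad k_s\|r^{s+1}\|\le C(\|\Delta z^s\|+\varepsilon_s).\tag{8}$$
If $t_i^{s+1}\le1$, then $v_i^{s+1}=c_i^{s+1}$. If $t_i^{s+1}>1$, then $2^0$ gives
$$0\le y_i^{s+1}c_i^{s+1}\le a(y_i^s)^2/k_s=a\,y_i^sv_i^{s+1}=a\,k_s(v_i^{s+1})^2.\tag{9}$$
The smaller of two positive numbers is at most their geometric mean, so
$$\nu(z^{s+1})\le C(1+\sqrt{k_s})\|r^{s+1}\|.\tag{10}$$
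Put $w^s=\Delta y^s+k_sc^{s+1}$. Then $w_i^s=y_i^s(\psi'(t)-1+t)$ with $t=t_i^{s+1}$. By (7) and Taylor's formula,
$$|w_i^s|\le C(\Delta y_i^s)^2/y_i^s\quad\text{whenever }|\Delta y_i^s|/y_i^s\text{ is small enough}.\tag{11}$$

Let $p^s$ be the projection of $y^s$ on $Y^*$, and let $\rho_s=\|y^s-p^s\|$ and $d_s=\operatorname{dist}(z^s,Z^*)$. For $x^*\in X^*$ and $y\in Y^*$ put
$$X_s=\tfrac12\|x^s-x^*\|^2,\qquad G_s=f^*-L(z^s)+\langle g^s,x^s-x^*\rangle,$$
$$H_s(y)=L(x^s,y)-f^*,\qquad P_{s+1}=\tfrac12\|\Delta x^s\|^2+k_sG_{s+1}.$$
These numbers are nonnegative by convexity and (2). Moreover, $G_s+H_s(y)=\langle g^s,x^s-x^*\rangle+\langle c^s,y^s-y\rangle$. We write this identity for $s+1$, multiply it by $k_s$ and use (6). This gives
$$X_{s+1}+P_{s+1}+k_sH_{s+1}(y)\le X_s+\varepsilon_s\|x^{s+1}-x^*\|+k_s\langle c^{s+1},y^{s+1}-y\rangle.\tag{12}$$

Below, $(\cdot)_-$ denotes the componentwise negative part.

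**Lemma 4.1.** *There is $C_0$, depending only on $\psi$, such that for all $s$ and all $x^*\in X^*$*
$$X_{s+1}+P_{s+1}+k_sH_{s+1}(p^s)+\gamma\|(\Delta y^s)_-\|^2\le X_s+C_0\rho_s^2+\varepsilon_s\|x^{s+1}-x^*\|.\tag{13}$$
*Furthermore,*
$$\|\Delta y^s\|\le C(\|(\Delta y^s)_-\|+\rho_s+\rho_{s+1}),\tag{14}$$
$$\|\Delta z^s\|\le C(d_s+d_{s+1}+\varepsilon_s).\tag{15}$$

*Proof.* Fix $i$ and write $y=y_i^s$, $p=p_i^s$, $t=t_i^{s+1}$, $\Delta=\Delta y_i^s$ and $d=|y-p|$. The $i$-th term of $k_s\langle c^{s+1},y^{s+1}-p^s\rangle$ is $V=ty(y+\Delta-p)$. By (12), inequality (13) follows from
$$V\le Cd^2-\gamma(\Delta_-)^2.\tag{16}$$
There are three cases.

- If $t\le0$, then $0\le-ty\le\Delta/\mu$ by $4^0$. So $V\le\Delta\max\{d-\Delta,0\}/\mu\le d^2/(4\mu)$.
- If $t>0$ and $|\Delta|\ge2d$, then $y+\Delta-p\le-|\Delta|/2$, and $ty\ge|\Delta|/C$ by (7). So $V\le-\gamma\Delta^2$.
- If $t>0$ and $|\Delta|<2d$, it suffices to show that $V\le Cd^2$. By (7), $V\le tyd\le C|\Delta|d$ for $t\le1$, and $V\le ay^2\le C\Delta^2$ for $t>1$.

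For (14), fix one $x^*\in X^*$ and put $b_i=c_i(x^*)+\langle\nabla c_i(x^*),\hat x-x^*\rangle\ge c_i(\hat x)>0$. By (1), $\langle b,y\rangle$ is constant on $Y^*$. Hence $|\langle b,\Delta y^s\rangle|\le\|b\|(\rho_s+\rho_{s+1})$, which bounds the positive part of $\Delta y^s$ as required.

Finally, let $x^*$ in (13) be the projection of $x^s$ on $X^*$. Since $\varepsilon_s\|x^{s+1}-x^*\|\le X_{s+1}+\varepsilon_s^2/2$, we get $\|\Delta x^s\|^2+\|(\Delta y^s)_-\|^2\le C(d_s^2+\varepsilon_s^2)$. With (14), this proves (15). □

**Lemma 4.2.** *For each $x^*\in X^*$ there is $C_1$, depending only on $x^*$ and the problem, such that*
$$\rho_s^2\le C_1(\|g^s\|^2+G_s+G_s^2).$$

*Proof.* The function $B(x)=L(x,y^s)-L(z^s)-\langle g^s,x-x^s\rangle$ is nonnegative, and $G_s=B(x^*)+\langle y^s,c(x^*)\rangle$. Since $Y^*$ is bounded, $\nabla B$ is Lipschitz with constant $C(1+\rho_s)$ on the unit ball around $x^*$. A step of length $\lambda\in(0,1]$ from $x^*$ against the gradient gives
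$$0\le G_s-\lambda\|\nabla B(x^*)\|+C(1+\rho_s)\lambda^2.$$
We have $\nabla_xL(x^*,y^s)=\nabla B(x^*)+g^s$. Hoffman's bound for (1) therefore yields
$$\rho_s\le C\big(\|g^s\|+G_s+G_s/\lambda+(1+\rho_s)\lambda\big).$$
Choose $\lambda_0\le1$ with $C\lambda_0\le1/2$. Take $\lambda=\min\{\sqrt{G_s},\lambda_0\}$, or let $\lambda\to0$ if $G_s=0$. Then $\rho_s\le C(\|g^s\|+\sqrt{G_s}+G_s)$. □

**Lemma 4.3.** *If $\sum\rho_s^2<\infty$, then $\{z^s\}$ converges to a point of $Z^*$.*

*Proof.* Summing (13) gives $\max_{s\le l}X_s\le C+\bar\varepsilon\max_{s\le l}\sqrt{2X_s}$ for all $l$. So $\{x^s\}$ is bounded, and $\{y^s\}$ is bounded because $Y^*$ is. By (13) and (14), $\{X_s\}$ converges for every $x^*\in X^*$, and
$$\sum_s\big(\|\Delta z^s\|^2+k_sH_{s+1}(p^s)\big)<\infty.\tag{17}$$
By (8) and (10), $\nu(z^s)\to0$, so all limit points lie in $Z^*$. Taking for $x^*$ a limit point of $\{x^s\}$, we get $x^s\to x^*$.

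Among the limit points of $\{y^s\}$, choose $\bar y$ with the largest number of positive components. Let $I$ be its support, and suppose that $y^s\not\to\bar y$. Take $\theta>0$ such that $\bar y_i\ge3\theta$ on $I$ and $\|y^s-\bar y\|>\theta$ infinitely often. Choose $s_j\to\infty$ with $y^{s_j}\to\bar y$, and let $s_j'$ be the first index after $s_j$ with $\|y^s-\bar y\|>\theta$.

Since $\Delta y^s\to0$, we may assume that $y^{s_j'}\to\bar y+u$ with $\|u\|=\theta$. The limit point $\bar y+u$ is positive on $I$. By the choice of $\bar y$, the vector $u$ vanishes outside $I$.

Let $j$ be large and $s_j\le s<s_j'$. Then $y_i^s\ge2\theta$ and $p_i^s\ge\theta$ on $I$. Since $u$ is a difference of two points of $Y^*$, (1) shows that $p^s\pm u\in Y^*$. Hence
$$0\le H_{s+1}(p^s\pm u)=H_{s+1}(p^s)\mp\langle u,c^{s+1}\rangle.$$
Applying (11) for $i\in I$, we obtain
$$|\langle u,\Delta y^s\rangle|\le k_s|\langle u,c^{s+1}\rangle|+|\langle u,w^s\rangle|\le k_sH_{s+1}(p^s)+C\|\Delta y^s\|^2.$$
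Sum over $s_j\le s<s_j'$ and let $j\to\infty$. By (17) we get $\|u\|^2=0$, a contradiction. □

We can now treat large scaling parameters.

**Theorem 4.4.** *Let* **A** *and* **B** *hold and let $\psi\in\Psi$. There is $K$, depending only on $\psi$ and the problem, such that if*
$$k_s\ge K(1+\|z^0\|^2+\bar\varepsilon^2)\quad\text{for all }s,$$
*then the sequence generated by (3)–(5) converges to a point of $X^*\times Y^*$.*

*Proof.* Fix $x^*\in X^*$ and put $M=4X_0+4C_0\rho_0^2+6\bar\varepsilon^2$. For a suitable $K$, the hypothesis gives $k_s\ge\max\{1,2C_0C_1(4+M)\}$. If $s\ge1$ and $P_s\le M$, then (6) and Lemma 4.2 give
$$C_0\rho_s^2\le\frac{C_0C_1(4+M)}{k_{s-1}}(P_s+\varepsilon_{s-1}^2)\le\tfrac12(P_s+\varepsilon_{s-1}^2).\tag{18}$$
Suppose that $P_s\le M$ for $1\le s\le l$, which is vacuous for $l=0$. Let
$$U=\max_{1\le j\le l+1}\Big(X_j+\tfrac12\sum_{s=1}^jP_s\Big).$$
Summing (13) and using (18), we get
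$$U\le X_0+C_0\rho_0^2+\tfrac12\bar\varepsilon^2+\bar\varepsilon\sqrt{2U}\le\tfrac14M+\tfrac12U.$$
So $\sum_{s=1}^{l+1}P_s\le M$. By induction this holds for all $l$. Now (18) gives $\sum\rho_s^2<\infty$, and Lemma 4.3 applies. □

By Proposition 3.1, the threshold cannot be removed for the whole class $\Psi$, and it cannot be made independent of the problem. In the rest of this section we remove it for $\psi\in\Psi_c$. We assume that
$$\inf k_s>0,\qquad\sum_{s\ge1}\sigma_s^2<\infty,\qquad\text{where }\sigma_s=|k_s/k_{s-1}-1|.\tag{19}$$

Convexity of $\psi'$ gives $\psi'(t)\ge1-t$, so $w^s\ge0$. It also shows that the positive, locally Lipschitz function
$$\kappa(t)=\frac{t-\psi(t)}{t^2}=-\int_0^1(1-\theta)\psi''(\theta t)\,d\theta$$
is nonincreasing. For $s\ge1$ define the merit function $E_s$ and two related quantities:
$$E_s=\tfrac12\|g^s\|^2+\sum_{i=1}^m(c_i^s)^2\kappa(t_i^s),\qquad S_s=\sum_{i:\,t_i^s>1}(c_i^s)^2\kappa(t_i^s),\qquad D_s=\|r^{s+1}-r^s\|^2+S_s.$$
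We have $\kappa(t)\ge\kappa(1)$ for $t\le1$ and $t^2\kappa(t)\ge\kappa(1)$ for $t\ge1$. Therefore
$$\kappa(1)(v_i^s)^2\le(c_i^s)^2\kappa(t_i^s),\qquad\|r^s\|^2\le CE_s.\tag{20}$$

**Lemma 4.5.** *For all large $s$,*
$$E_{s+1}+\gamma D_s\le(1+C\sigma_s^2)E_s+C\varepsilon_s^2.\tag{21}$$
*Consequently $\{E_s\}$ converges, $\{r^s\}$ is bounded and $\sum D_s<\infty$.*

*Proof.* Put $q=k_s/k_{s-1}$, $t_i=t_i^s$ and $\tau_i=k_sc_i^s/y_i^s=qt_i/\psi'(t_i)$. We first compare $\kappa(\tau_i)$ with $\kappa(t_i)$.

If $\tau_i\ge t_i$, then $\kappa(\tau_i)\le\kappa(t_i)$. If $\tau_i<t_i$, then $\psi'(t_i)$ lies between $1$ and $q$, so $|t_i|\le C\sigma_s$ by (7), and $|\tau_i-t_i|\le C\sigma_s^2$. In both cases $\tau_i>t_0$ for large $s$, and $\kappa(\tau_i)\le(1+C\sigma_s^2)\kappa(t_i)$.

Let $J=\{i:\max\{t_i,\tau_i\}>1\}$ and $\Lambda=\psi'(1/3)^{-1/2}>1$. For $i\in J$ we have $t_i>1/3$, because $q\le2$ and $\psi'(t)\ge1-t$. Hence, for large $s$, $\tau_i\ge\Lambda t_i$ and $\tau_i>1$.

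The ratio $\kappa(\tau)/\kappa(\tau/\Lambda)$ is continuous and at most $1$ on $[1,\infty)$. It tends to $1/\Lambda$ at infinity, since $t\kappa(t)\to1$. It never equals $1$: equality would give $\psi''(\theta\tau)=\psi''(\theta\tau/\Lambda)$ for all $\theta\in[0,1]$, hence $\psi''\equiv-1$ on $[0,\tau]$ and $\psi'(1)=0$. So $\kappa(\tau_i)\le(1-\gamma)\kappa(t_i)$ on $J$. With $S'=\sum_{i\in J}(c_i^s)^2\kappa(t_i)\ge S_s$, we obtain
$$\tfrac12\|g^s\|^2+\sum_i(c_i^s)^2\kappa(\tau_i)\le(1+C\sigma_s^2)E_s-\gamma S'.\tag{22}$$
Put $\hat v_i=\min\{c_i^s,y_i^s/k_s\}$. Then $\hat v_i=v_i^s$ outside $J$, and $0\le\hat v_i\le v_i^s$ on $J$. By (20),
$$\|v^s-\hat v\|^2\le CS'.\tag{23}$$

Next consider the convex functions $\varphi_i(u)=u^2\kappa(k_su/y_i^s)$. They satisfy
$$\varphi_i'(c_i^{s+1})=-\Delta y_i^s/k_s,\qquad\varphi_i''(u)=-\psi''(k_su/y_i^s)\ge-\psi''(1)\quad\text{for }u\le y_i^s/k_s.$$
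The part of the segment between $c_i^s$ and $c_i^{s+1}$ that lies below $y_i^s/k_s$ has length $|v_i^{s+1}-\hat v_i|$. Taylor's formula with integral remainder gives
$$\varphi_i(c_i^{s+1})-\varphi_i(c_i^s)+\gamma(v_i^{s+1}-\hat v_i)^2\le-(c_i^{s+1}-c_i^s)\Delta y_i^s/k_s.$$
With $\Delta g=g^{s+1}-g^s$, formula (6) gives
$$\tfrac12\|g^{s+1}\|^2-\tfrac12\|g^s\|^2+\tfrac12\|\Delta g\|^2=\langle\Delta g,\xi^s-\Delta x^s\rangle/k_s.$$
Add these relations. By monotonicity, $\langle\Delta g,\Delta x^s\rangle+\langle c^{s+1}-c^s,\Delta y^s\rangle\ge0$. Also $\langle\Delta g,\xi^s\rangle/k_s\le\frac14\|\Delta g\|^2+C\varepsilon_s^2$. Thus
$$E_{s+1}+\tfrac14\|\Delta g\|^2+\gamma\|v^{s+1}-\hat v\|^2\le\tfrac12\|g^s\|^2+\sum_i(c_i^s)^2\kappa(\tau_i)+C\varepsilon_s^2.$$
With (22) and (23), this proves (21). The remaining assertions follow from (19), (20) and $\sum\varepsilon_s^2<\infty$. □

The cost of replacing $c^s$ by $v^s$ is measured by $\omega_s=\langle c^s-v^s,y^s\rangle$. By (9) and (20),
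$$0\le\omega_{s+1}\le C\min\big\{\sqrt{S_{s+1}}\,\|y^s\|,\ k_sS_{s+1}\big\}.\tag{24}$$

**Lemma 4.6.** *The following hold for $s,j\ge1$.*

a) $\langle r^s,z^s-z\rangle\ge L(x^s,y)-L(x,y^s)-\omega_s$ *for all $z=(x,y)\in Z$.*

b) $\langle r^s-r^j,z^s-z^j\rangle\ge-\omega_s-\omega_j$.

c) *If $z^*\in Z^*$ and $\Gamma_s=\langle r^s,z^s-z^*\rangle$, then $\Gamma_s\ge-\omega_s$ and*
$$\underline k(E_{s+1}-S_{s+1})\le\Gamma_s-\Gamma_{s+1}+\sqrt{D_s}\,\|z^s-z^*\|+C\varepsilon_s^2.$$

*Proof.* By convexity, $\langle g^s,x^s-x\rangle+\langle c^s,y^s-y\rangle\ge L(x^s,y)-L(x,y^s)$. Since $\langle c^s-v^s,y^s-y\rangle\le\omega_s$, we get a). Adding two instances of a) gives b), and a) with (2) gives $\Gamma_s\ge-\omega_s$.

If $t_i^{s+1}\le1$, then convexity of $\varphi_i$ and $\varphi_i(0)=0$ give $k_s\varphi_i(c_i^{s+1})\le-v_i^{s+1}\Delta y_i^s$. For the other $i$, the right side is nonnegative by (8). Also, $\frac12k_s\|g^{s+1}\|^2\le-\langle g^{s+1},\Delta x^s\rangle+C\varepsilon_s^2$. Hence
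$$k_s(E_{s+1}-S_{s+1})-C\varepsilon_s^2\le-\langle r^{s+1},\Delta z^s\rangle=\Gamma_s-\Gamma_{s+1}+\langle r^{s+1}-r^s,z^s-z^*\rangle,$$
which proves c). □

A small multiplier can jump to a large value in one step, so a bound on $r^s$ does not bound the steps. In the next proof we exploit the fact that a jump affects a Moreau envelope appreciably only when its size is comparable to the smoothing parameter.

**Lemma 4.7.** *If $X^*$ is bounded, then $\{z^s\}$ is bounded.*

*Proof. Step 1: a support function.* Fix $y^*\in Y^*$. By (2), the convex function $F(x)=f(x)+\sum_i(y_i^*+1)(c_i(x))_-$ has $X^*$ as its set of minimizers. So it grows at least linearly. With **B**, this gives $\alpha\in(0,1]$ such that $F(x)-L(\hat x,y)\ge\alpha\|(x,y)\|-C$ on $Z$.

Apply Lemma 4.6 a) with $x=\hat x$, taking $y_i=y_i^*+1$ if $c_i^s<0$ and $y_i=0$ otherwise. Since $\{r^s\}$ is bounded,
$$\langle r^s,z^s\rangle\ge\alpha\|z^s\|-C-\omega_s.\tag{25}$$
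Define
$$h(z)=\max\Big\{\alpha\|z\|,\ \sup_{j\ge1}\langle r^j,z\rangle\Big\},\qquad\chi_s=h(z^s)-\langle r^s,z^s\rangle\ge0.$$
The function $h$ is convex, positively homogeneous and Lipschitz with constant $M=\max\{\alpha,\sup\|r^j\|\}$.

Given $\eta>0$, choose a finite $\eta$-net in the set $\{r^j\}$. Lemma 4.6 b), applied to the indices of the net, gives
$$\sup_j\langle r^j,z^s\rangle\le\langle r^s,z^s\rangle+\eta\|z^s\|+\omega_s+C_\eta.$$
Combining this with (24), (25) and $S_s\to0$, we find that for every $\eta>0$ there is $C_\eta$ with
$$\chi_{s+1}\le\eta(\|z^s\|+\|z^{s+1}\|)+C_\eta\quad\text{for all }s.\tag{26}$$
Since $h(z^s)\ge\langle r^{s+1},z^s\rangle$, formulas (6) and (8) give
$$h(z^{s+1})-h(z^s)\le\chi_{s+1}+\langle r^{s+1},\Delta z^s\rangle\le\chi_{s+1}-\gamma k_s\|r^{s+1}\|^2+C\varepsilon_s^2.\tag{27}$$
Using (26) with $\eta=\alpha/2$, we get $C_2\ge1$ such that
$$\|z^{s+1}\|\le C_2(1+\|z^s\|).\tag{28}$$

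*Step 2: one scale.* For $\lambda>0$ let
$$h_\lambda(z)=\min_{\zeta\in Z}\{h(\zeta)+\|z-\zeta\|^2/(2\lambda)\}.$$
On $Z$ we have $h-M^2\lambda/2\le h_\lambda\le h$. We claim that there are $\gamma$, $C_3$ and $s_0$, independent of $\lambda$, such that
$$h_\lambda(z^{s+1})-h_\lambda(z^s)\le-\gamma k_s+C_3\min\{\lambda,\|\Delta z^s\|^2/\lambda\}\tag{29}$$
whenever
$$s\ge s_0,\qquad\|z^s\|\ge\lambda,\qquad\chi_{s+1}\le\alpha^2\lambda/4,\qquad\|r^{s+1}\|\ge\alpha/2.\tag{30}$$

The bound with $\lambda$ in place of the minimum follows from (27), because $\varepsilon_s\to0$. For the other bound, write $\Delta z^s=-k_sr^{s+1}+(\xi^s,e)$, where
$$e_i=y_i^s\big(\psi'(t_i^{s+1})-1+\min\{t_i^{s+1},1\}\big)\ge0.$$
We have $y_i^se_i\le C(\Delta y_i^s)^2$. Indeed, if $|\Delta y_i^s|/y_i^s$ is small, this is (11). Otherwise $y_i^s\le C|\Delta y_i^s|$, and $e_i\le C|\Delta y_i^s|$ by (8).

Let $\zeta$ attain the minimum in $h_\lambda(z^s)$, and put $q=(z^s-\zeta)/\lambda$. Comparison with the point $z^s$ gives $\|q\|\le2M$. Since $\zeta\in Z$, the $i$-th dual component of $q$ is at most $y_i^s/\lambda$. Therefore
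$$h_\lambda(z^{s+1})-h_\lambda(z^s)\le\langle q,\Delta z^s\rangle+\frac{\|\Delta z^s\|^2}{2\lambda}\le-k_s\langle q,r^{s+1}\rangle+2M\varepsilon_s+\frac{C\|\Delta z^s\|^2}\lambda.$$
Comparison with the point $(1-\alpha\lambda/\|z^s\|)z^s\in Z$ gives $h(\zeta)\le h_\lambda(z^s)\le h(z^s)-\alpha^2\lambda/2$. Hence
$$\lambda\langle q,r^{s+1}\rangle\ge h(z^{s+1})-\chi_{s+1}-M\|\Delta z^s\|-h(\zeta)\ge\alpha^2\lambda/4-2M\|\Delta z^s\|.$$
Finally, (8) and (30) give $k_s\le C\|\Delta z^s\|$ if $s_0$ is large. Together these estimates prove (29).

*Step 3: averaging over scales.* For $R\ge1$ and an integer $N$, put $\lambda_j=2^{-j}R$ and
$$\Phi(z)=\frac1N\sum_{j=1}^Nh_{\lambda_j}(z)-\frac{4C_3}N\sum_{i=1}^my_i.$$
Summing two geometric series gives $\sum_j\min\{\lambda_j,d^2/\lambda_j\}\le4d$ for all $d\ge0$. Since $e\ge0$ and $\{r^s\}$ is bounded, $\|\Delta x^s\|+\|(\Delta y^s)_-\|\le Ck_s$. Thus $\|\Delta z^s\|\le Ck_s+\sum_i\Delta y_i^s$. If (30) holds for $\lambda_1,\dots,\lambda_N$, then (29) yields
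$$\Phi(z^{s+1})-\Phi(z^s)\le-\gamma k_s+Ck_s/N.$$
Fix $N$, independently of $R$, so large that the right side is negative and $4C_3\sqrt m/N\le\alpha/2$. Then
$$\alpha\|z\|/2-M^2R\le\Phi(z)\le M\|z\|\quad\text{on }Z.$$

Choose $\Theta>2C_2$ with $\alpha\Theta/2-M^2>2MC_2$, and suppose that $\{z^s\}$ is unbounded. For large $R$, let $l'$ be the first index with $\|z^{l'}\|>\Theta R$, and let $l$ be the last index before $l'$ with $\|z^l\|<R$. Then $l\to\infty$ as $R\to\infty$. By (28), $\|z^{l+1}\|\le2C_2R$, and all iterates up to $z^{l'}$ have norm $O(R)$.

By (26), $\chi_{s+1}=o(R)$ uniformly for $l<s<l'$. For these $s$, both $\|z^s\|$ and $\|z^{s+1}\|$ are at least $R$, so $\|r^{s+1}\|\ge\alpha-\chi_{s+1}/R$. Hence, for large $R$, (30) holds for all these $s$ and all $\lambda_j$. It follows that
$$(\alpha\Theta/2-M^2)R\le\Phi(z^{l'})\le\Phi(z^{l+1})\le2MC_2R,$$
which contradicts the choice of $\Theta$. □

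**Lemma 4.8.** *If $\{z^s\}$ is bounded, then $E_s\to0$, $d_s\to0$ and $\Delta z^s\to0$.*

*Proof.* Sum Lemma 4.6 c) over $1\le s\le l$. The numbers $\Gamma_s$ are bounded and $\sum D_s<\infty$, so $\sum_{s\le l}E_{s+1}=O(\sqrt l)$. Since $\{E_s\}$ converges, its limit is $0$.

By (20), $g^s\to0$ and $v^s\to0$. We have $c^s\ge v^s$, and $\langle y^s,c^s\rangle=\langle y^s,v^s\rangle+\omega_s\to0$ by (24). So every limit point satisfies the Karush-Kuhn-Tucker conditions, and $d_s\to0$. Now (15) gives $\Delta z^s\to0$. □

**Lemma 4.9.** *If $\{z^s\}$ is bounded, then $\sum k_s\rho_s^2<\infty$.*

*Proof.* Fix $x^*\in X^*$ and put $W_l=\sum_{s=0}^{l+1}k_s\rho_s^2$. The constants below do not depend on $l$. The numbers $G_s$ and $k_s/k_{s-1}$ are bounded. So Lemma 4.2 and (6) give the first of the following estimates, and (13) and (14) give the second:
$$W_l\le C\Big(1+\sum_{s=0}^lP_{s+1}\Big),\qquad\sum_{s=0}^l\|\Delta y^s\|^2\le C(1+W_l).\tag{31}$$

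Let $I$ be the union of the supports of the points of $Y^*$. By convexity, some $\hat y\in Y^*$ is positive on $I$. Put
$$\pi_s=\sum_{i\notin I}k_s\max\{c_i^{s+1},0\}\,y_i^{s+1}.$$
We first show that for every $\eta>0$
$$\sum_{s=0}^l\pi_s\le C\eta W_l+C_\eta,\tag{32}$$
with $C$ independent of $\eta$.

Fix $i\notin I$, so that $y_i^s\le\rho_s$. Only steps with $t=t_i^{s+1}>0$ contribute, and the contribution is $(y_i^s)^2t\psi'(t)$. By $2^0$, it is at most $a(y_i^s)^2$, and also at most $C(y_i^s)^2\min\{t,1\}=Ck_sy_i^sv_i^{s+1}$. If $v_i^{s+1}<\eta y_i^s$, it is therefore at most $C\eta k_s\rho_s^2$.

Suppose that $v_i^{s+1}\ge\eta y_i^s$. By (8), $\Delta y_i^j\le-\gamma v_i^{j+1}$ whenever $v_i^{j+1}>0$. Take an integer $N\ge2/(\gamma\eta)$. Since the multipliers stay positive, $v_i^{j+1}<v_i^{s+1}/2$ for some $j\in\{s+1,\dots,s+N\}$. Hence
$$(\eta y_i^s)^2\le(v_i^{s+1})^2\le4N\sum_{j=s+1}^{s+N}D_j.$$
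So the contributions of these steps are summable, and (32) follows.

Put $Q(y',y)=\frac12\sum_{i\in I}(y_i'-y_i)^2$. In (12) substitute $k_sc_i^{s+1}=w_i^s-\Delta y_i^s$ for $i\in I$. For every $y\in Y^*$ we get
$$X_{s+1}+Q(y^{s+1},y)+P_{s+1}\le X_s+Q(y^s,y)+C\varepsilon_s+\pi_s+\sum_{i\in I}w_i^s(y_i^{s+1}-y_i).\tag{33}$$
We use this inequality twice.

First take $y=\hat y$. Recall that $w^s\ge0$ and $\Delta y^s\to0$. For large $s$ and $i\in I$, either $y_i^{s+1}\le\hat y_i/2$, or $w_i^s\le C(\Delta y_i^s)^2$ by (11). In both cases
$$w_i^s(y_i^{s+1}-\hat y_i)\le-\tfrac12\hat y_iw_i^s+C(\Delta y_i^s)^2.$$
Summing (33), and using (31) and (32) with $\eta=1$, we obtain
$$\sum_{s=0}^l\sum_{i\in I}w_i^s\le C(1+W_l).\tag{34}$$

Next take $y=p^s$. All points of $Y^*$ vanish outside $I$, so $Q(y^{s+1},p^{s+1})\le Q(y^{s+1},p^s)$ and (33) telescopes. By Lemma 4.8, $\|y^{s+1}-p^s\|\le\eta$ for large $s$. With (32) and (34) we get
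$$\sum_{s=0}^lP_{s+1}\le C\eta W_l+C_\eta.$$
For small $\eta$, the first estimate in (31) now shows that $\{W_l\}$ is bounded. □

**Theorem 4.10.** *Let* **A** *and* **B** *hold, let $X^*$ be bounded, let $\psi\in\Psi_c$, and let $\{k_s\}$ satisfy (19). Then, from any $z^0\in\mathbb R^n\times\mathbb R^m_{++}$, the sequence generated by (3)–(5) converges to a point of $X^*\times Y^*$.*

*Proof.* The sequence is bounded by Lemma 4.7. Lemma 4.9 gives $\sum\rho_s^2<\infty$, and Lemma 4.3 applies. □

**Remark 2.** Condition (19) holds for every positive nondecreasing bounded sequence, since then $\sum\sigma_s<\infty$. It also holds for $k_s=k_0(s+1)^p$ with $p\ge0$, and for $k_s=k_0\exp(s^p)$ with $0<p<1/2$.

## 5. Rate of convergence of the modified PPNR method

Let the hypotheses of Theorem 4.4 or Theorem 4.10 hold, and let $\bar z=(\bar x,\bar y)$ be the limit of $\{z^s\}$. We assume a local error bound.

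**C.** There is $\ell>0$ such that $\operatorname{dist}(z,Z^*)\le\ell\,\nu(z)$ for all $z\in Z$ near $\bar z$.

Condition **C** holds whenever $f$ is quadratic and the $c_i$ are affine [14]. It also holds if $\nabla^2_{xx}L(\bar z)$ is positive definite on the cone of directions $u$ with $\langle\nabla f(\bar x),u\rangle\le0$ and $\langle\nabla c_i(\bar x),u\rangle\ge0$ for all active $i$ [7, 9]. In particular, it follows from the second-order conditions assumed in [8].

As in [8, 15], we add a relative test to the stopping rule. For a sequence $\delta_s\to0$ we require
$$\big\|\nabla_x\mathcal L(x^{s+1},y^s,\boldsymbol k^s)+k_s^{-1}\Delta x^s\big\|\le k_s^{-1}\min\{\varepsilon_s,\ \delta_s\|\Delta z^s\|\}.\tag{35}$$
The estimates of Section 4 remain true with $\|\xi^s\|$ in place of $\varepsilon_s$. So we may assume that $\varepsilon_s\le\delta_s\|\Delta z^s\|$. Then (15) gives
$$\|\Delta z^s\|\le C(d_s+d_{s+1})\quad\text{for all large }s,\tag{36}$$
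where $C$ depends only on $\psi$ and the problem.

**Lemma 5.1.** *Let the hypotheses of Theorem 4.10, condition* **C** *and (35) hold, and let $\{k_s\}$ be bounded. Then there are an integer $N\ge1$ and $q\in(0,1)$ such that, for all large $s$,*
$$E_{s+N+1}\le qE_s,\qquad\|\Delta z^s\|^2\le CE_s.$$

*Proof.* By **C**, (10) and (20), $d_s^2\le CE_s$ for large $s$. By (36), $\varepsilon_s^2\le C\delta_s^2(E_s+E_{s+1})$. So (21) becomes
$$E_{s+1}+\gamma D_s\le(1+o(1))E_s.\tag{37}$$
With (36), this gives the second assertion. If $E_s=0$ for some large $s$, all later values vanish and there is nothing more to prove.

Otherwise fix $N$ and suppose that $E_{s+N+1}/E_s\to1$ along a subsequence. By (37), along this subsequence $E_j/E_s\to1$ and $D_j/E_s\to0$ for $s\le j\le s+N$.

Let $z^*$ be the projection of $z^s$ on $Z^*$. Then $\|z^j-z^*\|\le CN\sqrt{E_s}$ for these $j$. By (24) and Lemma 4.6 c),
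$$\Gamma_s-\Gamma_{s+N}\le\|r^s\|d_s+\omega_{s+N}\le C_4(E_s+E_{s+N}),$$
where $C_4$ does not depend on $N$. Sum the inequality of Lemma 4.6 c) over the steps $s,\dots,s+N-1$, divide by $E_s$ and pass to the limit. This gives $N\underline k\le2C_4$.

By (37), $\limsup E_{s+N+1}/E_s\le1$. We have shown that equality is impossible for $N>2C_4/\underline k$. □

**Theorem 5.2.** *Let the hypotheses of Theorem 4.4 or Theorem 4.10 hold, together with (35) and condition* **C** *at the limit $\bar z$.*

a) *There is $K_1$, depending only on $\psi$, $\ell$ and the problem, such that if $k_s\ge K_1$ for all large $s$, then*
$$\|z^{s+1}-\bar z\|\le\tfrac12\sqrt{K_1/k_s}\;\|z^s-\bar z\|\quad\text{for all large }s.$$
*In particular, the rate is q-superlinear if $k_s\to\infty$. If in addition $\bar y_i+c_i(\bar x)>0$ for all $i$, the bound also holds with a factor $C/k_s$.*

b) *Under the hypotheses of Theorem 4.10, if $\{k_s\}$ is bounded, there are $C$ and $q\in(0,1)$ with $\|z^s-\bar z\|\le Cq^s$ for all $s$.*

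*Proof.* a) Let $s$ be large and $k_s\ge1$. By **C**, (8), (10) and (36),
$$d_{s+1}\le\ell\,\nu(z^{s+1})\le Ck_s^{-1/2}\|\Delta z^s\|\le Ck_s^{-1/2}(d_s+d_{s+1}),$$
where $C$ depends only on $\psi$, $\ell$ and the problem. If $K_1$ is large enough, it follows that $d_{s+1}\le Ck_s^{-1/2}d_s\le d_s/2$. Using (36) again,
$$\|z^{s+1}-\bar z\|\le\sum_{j>s}\|\Delta z^j\|\le Cd_{s+1}\le Ck_s^{-1/2}\|z^s-\bar z\|.$$
Enlarging $K_1$ gives the stated bound.

Now let $\bar y_i+c_i(\bar x)>0$ for all $i$. If $t_i^{s+1}>1$, then $y_i^s\le C|\Delta y_i^s|$ by (8). For large $s$ this forces $\bar y_i=0$, and hence $c_i(\bar x)>0$. Then (9) gives $y_i^{s+1}\le C|\Delta y_i^s|/k_s$. So $\nu(z^{s+1})\le C\|\Delta z^s\|/k_s$, and the same argument gives the factor $C/k_s$.

b) By Lemma 5.1, $E_s$ tends to zero at least geometrically, and so does $\|\Delta z^s\|$. It remains to sum the tail of the series $\sum\|\Delta z^j\|$. □

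**Remark 3.** The exponent $1/2$ in a) cannot be improved without strict complementarity. Take $f(x)=x^2/2$, $c(x)=x$, $\psi=\psi_2$, $k_s\equiv k$ and $\varepsilon_s\equiv0$. For large $k$, the equation $(1-u)(u(1+k)-1)=k^2u^3$ has a root $u$ between $k^{-1/2}/2$ and $k^{-1/2}$. The sequence $y^s=u^s$, $x^s=ku^{s+1}/(u(1+k)-1)$ satisfies (6) and converges with ratio $u$.

## 6. Concluding remarks

For the exponential, logarithmic and hyperbolic transformations, the assumptions of [8, Theorem 4.10] imply convergence of the whole primal-dual sequence. For a general transformation in $\Psi$ they do not even imply optimality of the limit points, but sufficiently large scaling parameters restore convergence.

We do not know whether Theorem 4.10 holds for unbounded $X^*$, or for every nondecreasing sequence $\{k_s\}$. Geometric growth violates (19) and is covered here only by Theorem 4.4. It also remains open to describe exactly those $\psi\in\Psi$ for which every fixed $k>0$ gives convergence.
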